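# A Short Proof of the AdaNet Learning Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main generalization bound of Cortes, Gonzalvo, Kuznetsov, Mohri and Yang for the structural learning of neural networks, with its original constants. The weighted complexity term is subtracted inside the supremum that defines the generalization gap. After contraction, that supremum is linear in the output weights, and so reduces to a maximum over layers. No random approximation of the network and no union bound over approximants are needed. The same argument removes a logarithmic factor from the bound. We also show that the normalization of the units, which is implicit in the original statement, cannot be omitted.

## 1. Introduction

The AdaNet algorithm (Cortes et al., 2017) rests on a margin bound in which each layer of a network is charged its own Rademacher complexity, in proportion to the output weight it receives. The classical margin bound for convex combinations (Koltchinskii & Panchenko, 2002) instead charges every network the complexity of the union of all layers.

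Cortes et al. (2017) obtain their bound by quoting the DeepBoost theorem of Cortes, Mohri & Syed (2014), which contains all of the difficulty. The proof of that theorem is the simplest earlier one we know. It takes the classical margin bound as its starting point and applies it to many families of $n$-term averages, joined by a union bound. It then approximates the predictor by a random $n$-term average, transfers margin errors to and from that average, and optimizes over $n$.

We show that these additional steps are unnecessary. It is enough to run the classical argument (symmetrization, contraction, bounded differences) once, with the complexity term inside the supremum. If $Z_k$ is the Rademacher supremum of layer $k$ and $\alpha_k$ is the weight of that layer, what remains is

$$\sum_k \alpha_k\,(Z_k-\mathbb E Z_k)\;\le\;\max_k\,(Z_k-\mathbb E Z_k).$$

The right-hand side is a maximum of centered sub-Gaussian variables, one per layer. It is small however complex the layers are.

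Sections 2 and 3 fix the setting, and Section 4 states the results. Earlier work and the origin of each ingredient are discussed in Appendix A. Appendix B contains the complete proof, and Appendix C shows why the normalization is needed.

## 2. Network architecture

We use the hypothesis sets of Cortes et al. (2017). Fix a feature map $\Psi\colon\mathcal X\to\mathbb R^{n_0}$, a depth $l$, widths $n_k$, an exponent $p\ge1$, radii $\Lambda_{k,s}\ge0$ and 1-Lipschitz activations $\varphi_s$. The units available in the successive layers are

$$\mathcal H_1=\{\mathbf u\cdot\Psi:\ \|\mathbf u\|_p\le\Lambda_{1,0}\},\qquad
\mathcal H_k=\Big\{\sum_{s<k}\mathbf u_s\cdot(\varphi_s\circ\mathbf h_s):\ \|\mathbf u_s\|_p\le\Lambda_{k,s},\ \mathbf h_s\in\mathcal H_s^{n_s}\Big\}.$$

Put $\widetilde{\mathcal H}_k=\mathcal H_k\cup(-\mathcal H_k)$. The set of networks is

$$\mathcal F=\Big\{\sum_{k=1}^l\mathbf w_k\cdot\mathbf h_k:\ \mathbf h_k\in\mathcal H_k^{n_k},\ \sum_{k=1}^l\|\mathbf w_k\|_1=1\Big\}.$$

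We regard the weights and units as part of the data of $f\in\mathcal F$, so the bounds below hold for all representations of a function simultaneously.

**Normalization.** Except in Proposition 1, all units take values in $[-1,1]$. The original statement does not spell this out. However, the Hoeffding step of the DeepBoost proof uses it, and Proposition 1 shows that the statement is false if it is simply dropped. For units bounded by $B$, apply the results to $f/B$ with margin $\rho/B$.

## 3. Learning problem

Let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,+1\}$ and let $S=((x_i,y_i))_{i=1}^m\sim\mathcal D^m$. For a function $g$ of $z=(x,y)$, write $Pg$ for its mean under $\mathcal D$ and $P_Sg$ for its average over $S$. The aim is to compare the error and the empirical margin error,

$$R(f)=P\,1_{yf(x)\le0},\qquad \widehat R_{S,\rho}(f)=P_S\,1_{yf(x)\le\rho}.$$

Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs. The Rademacher complexity of a class $\mathcal G$ is

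$$\mathfrak R_n(\mathcal G)=\frac1n\,\mathbb E\sup_{h\in\mathcal G}\sum_{j=1}^n\sigma_jh(x_j),$$

where the points are i.i.d. from $\mathcal D$ and independent of the signs. As usual, suprema are assumed to be measurable.

## 4. Generalization bounds

Our target is Theorem 1 of Cortes et al. (2017).

**Theorem 1 (Learning bound).** *Let $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f=\sum_k\mathbf w_k\cdot\mathbf h_k\in\mathcal F$ satisfies*

$$R(f)\le\widehat R_{S,\rho}(f)+\frac4\rho\sum_{k=1}^l\|\mathbf w_k\|_1\,\mathfrak R_m(\widetilde{\mathcal H}_k)+\frac2\rho\sqrt{\frac{\log l}m}+C,\tag{1}$$

*where*

$$C=\sqrt{\Big\lceil\frac4{\rho^2}\log\frac{\rho^2m}{\log l}\Big\rceil\frac{\log l}m+\frac{\log(2/\delta)}{2m}}.$$

As in the original, the statement concerns parameters for which $C$ is real. For $l=1$, we read the first term under the root as zero.

The proof uses two elementary lemmas. Both allow an arbitrary penalty inside the supremum. In both, $T$ is any nonempty index set and $(c_t)_{t\in T}$ is a bounded family of real numbers.

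**Lemma 1 (Symmetrization).** *Let $\kappa=\mathbb E\min(N,m)$, where $N\sim\mathrm{Bin}(2m,\frac12)$. Let $z'_1,\dots,z'_{2m}$ be i.i.d. from $\mathcal D$ and independent of the signs. Then $\kappa\ge m-\sqrt{m/8}$ and, for uniformly bounded functions $g_t$,*

$$\mathbb E\sup_t\big\{\kappa\,(Pg_t-P_Sg_t)-c_t\big\}\le\mathbb E\sup_t\Big\{\sum_{j=1}^{2m}\sigma_jg_t(z'_j)-c_t\Big\}.$$

The use of $2m$ points matters only for the constants. Textbook symmetrization gives the same rate, but loses a factor $\sqrt2$ on the term $\sqrt{\log l/m}$, which $C$ cannot absorb when $\delta$ is very small.

**Lemma 2 (Contraction; Meir & Zhang, 2003).** *If $\psi\colon\mathbb R\to\mathbb R$ is 1-Lipschitz and $a_1,\dots,a_n\colon T\to\mathbb R$ are bounded, then*

$$\mathbb E\sup_t\Big\{\sum_{j=1}^n\sigma_j\psi(a_j(t))-c_t\Big\}\le\mathbb E\sup_t\Big\{\sum_{j=1}^n\sigma_ja_j(t)-c_t\Big\}.$$

Choosing the weighted complexity as the penalty gives the following bound, from which Theorem 1 follows by arithmetic.

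**Theorem 2 (Sharper learning bound).** *Let $\rho>0$, $\delta\in(0,1)$ and $\theta=1+0.6/\sqrt m$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$R(f)\le\widehat R_{S,\rho}(f)+\frac{2\theta}\rho\bigg[\sum_{k=1}^l\|\mathbf w_k\|_1\,\mathfrak R_{2m}(\widetilde{\mathcal H}_k)+\sqrt{\frac{\log l}m}\bigg]+\sqrt{\frac{\log(1/\delta)}{2m}}.\tag{2}$$

The factor $\log(\rho^2m/\log l)$ of (1) is absent from (2), and the leading constant $4$ becomes $2+O(m^{-1/2})$. The proof uses no property of the layers other than their range. With nonnegative weights it needs no reflections either, so it also proves the DeepBoost theorem for arbitrary $[-1,1]$-valued base classes.

Our last result justifies the normalization. It plays no part in the proofs of the two theorems.

**Proposition 1.** *Let $\rho=1$ and $\delta\in(0,1)$. If units may take values outside $[-1,1]$, then there are an architecture as in Section 2, a distribution and a sample size such that, for every sample, some $f\in\mathcal F$ violates (1).*

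## 5. Conclusion

The layer-weighted bound needs one step more than the classical margin bound: an estimate for the maximum of $l$ centered variables. The reason is that the complexity term is linear in the layer weights and passes unchanged through symmetrization and contraction. The extra logarithm in the original bound came from approximating the network, and it disappears along with that step.

## Appendix A. Related work

Margin bounds for ensembles have been proved in two main ways. Schapire et al. (1998) approximate the ensemble by sampling its members, while Koltchinskii & Panchenko (2002) use symmetrization and contraction. Cortes et al. (2014) obtained the weighted bound by applying the first method on top of the second. Multi-class and localized versions appear in Kuznetsov et al. (2014) and Cortes et al. (2015). The recent sharp bounds of Høgsgaard & Larsen (2025) and Larsen & Schalburg (2025) concern a single base class. Our proof stays within the second method.

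Each of our ingredients has a precedent.

- Lemma 2 is Meir & Zhang's (2003) form of the contraction principle of Ledoux & Talagrand (1991). We reproduce its standard proof.
- Lemma 1 is a penalized i.i.d. variant of Theorem 3 of Tolstikhin et al. (2015). They compare balanced signs with independent signs by a coupling, at the cost of a factor $1+O(m^{-1/2})$. We couple the samples instead, which avoids their combinatorial computation.
- Concentration of each $Z_k$ is used by Maurer et al. (2014) to control a union of classes. Their bound is in terms of the largest of the complexities.
- Subtracting the desired bound inside a Rademacher supremum is a known device, used for instance by Foster et al. (2015) in online learning.

Our contribution is the observation that these tools, with each layer centered at its own mean, prove the weighted bound directly and with its stated constants. We are not aware of an earlier proof along these lines.

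## Appendix B. Proofs

The only result we import is the bounded differences inequality (McDiarmid, 1989; see Boucheron et al., 2013, Theorem 6.2 and its proof).

**Theorem 3 (Bounded differences).** *Let $V$ be a function of $n$ independent variables that changes by at most $d$ when any one variable is changed. Then $\mathbb Ee^{\lambda(V-\mathbb EV)}\le e^{\lambda^2nd^2/8}$ for all $\lambda>0$. Consequently, $V\le\mathbb EV+d\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.*

**Proof of Lemma 1.** Draw $S$ and $\sigma\in\{-1,+1\}^{2m}$ independently, and let $N$ be the number of minus signs. Shuffle $S$ uniformly and deal its points, from left to right, to the positions $j$ with $\sigma_j=-1$, until the points or the positions run out. Fill all other positions with fresh draws from $\mathcal D$, and call the resulting sequence $z'$. For each fixed $\sigma$, the sequence $z'$ has law $\mathcal D^{2m}$. Hence $(\sigma,z')$ has the joint law in the statement.

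Given $S$ and $\sigma$, the variable $g_t(z'_j)-Pg_t$ has mean $P_Sg_t-Pg_t$ at each of the $\min(N,m)$ dealt positions, and mean zero elsewhere. Since the signs are centered and independent of $S$,

$$\mathbb E\Big[\sum_j\sigma_jg_t(z'_j)\,\Big|\,S\Big]=\mathbb E\Big[\sum_j\sigma_j\big(g_t(z'_j)-Pg_t\big)\,\Big|\,S\Big]=\kappa\,(Pg_t-P_Sg_t).$$

Subtract $c_t$, use $\sup_t\mathbb E[\,\cdot\mid S]\le\mathbb E[\sup_t\,\cdot\mid S]$, and average over $S$. Finally, $N$ is symmetric about $m$ with variance $m/2$, so $m-\kappa=\frac12\mathbb E|N-m|\le\sqrt{m/8}$. ∎

**Proof of Lemma 2.** We remove $\psi$ from one coordinate $j$ at a time. Fix the other signs, and let $A(t)$ be the sum of all other terms, including $-c_t$. Twice the expectation over $\sigma_j$ equals

$$\sup_{s,t}\big\{A(s)+A(t)+\psi(a_j(s))-\psi(a_j(t))\big\}\le\sup_{s,t}\big\{A(s)+A(t)+|a_j(s)-a_j(t)|\big\}.$$

By the symmetry between $s$ and $t$, the absolute value can be dropped. The result is twice the same expectation with $a_j$ in place of $\psi\circ a_j$. ∎

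**Proof of Theorem 2.** The function $\psi(u)=\min\{\rho,\max\{0,\rho-u\}\}$ is 1-Lipschitz and satisfies $\rho1_{u\le0}\le\psi(u)\le\rho1_{u\le\rho}$. Let $g_f(x,y)=\psi(yf(x))$. With $\kappa$ and $z'_j=(x'_j,y'_j)$ as in Lemma 1, define

$$Z_k=\sup_{h\in\widetilde{\mathcal H}_k}\sum_{j=1}^{2m}\sigma_jy'_jh(x'_j),\qquad c_f=\sum_k\|\mathbf w_k\|_1\,\mathbb EZ_k,\qquad \Phi(S)=\sup_{f\in\mathcal F}\big\{\kappa\,(Pg_f-P_Sg_f)-c_f\big\}.$$

Given $z'$, the products $\sigma_jy'_j$ are independent uniform signs, so $\mathbb EZ_k=2m\,\mathfrak R_{2m}(\widetilde{\mathcal H}_k)$.

Apply Lemma 1, and then Lemma 2 conditionally on $z'$. This gives the first inequality in

$$\mathbb E\Phi\le\mathbb E\sup_{f\in\mathcal F}\Big\{\sum_{j=1}^{2m}\sigma_jy'_jf(x'_j)-c_f\Big\}\le\mathbb E\max_k\,(Z_k-\mathbb EZ_k).$$

The second holds because the expression in braces is at most $\sum_k\|\mathbf w_k\|_1(Z_k-\mathbb EZ_k)$, and $\sum_k\|\mathbf w_k\|_1=1$.

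Changing one of the $2m$ pairs $(\sigma_j,z'_j)$ changes $Z_k$ by at most $2$. By Jensen's inequality and Theorem 3,

$$\mathbb E\max_k\,(Z_k-\mathbb EZ_k)\le\inf_{\lambda>0}\frac1\lambda\log\sum_k\mathbb Ee^{\lambda(Z_k-\mathbb EZ_k)}\le\inf_{\lambda>0}\Big(\frac{\log l}\lambda+\lambda m\Big)=2\sqrt{m\log l}.$$

Changing one point of $S$ changes $\Phi$ by at most $\kappa\rho/m$. By Theorem 3 again, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$\kappa\rho\,\big(R(f)-\widehat R_{S,\rho}(f)\big)\le c_f+\Phi(S)\le c_f+2\sqrt{m\log l}+\kappa\rho\sqrt{\frac{\log(1/\delta)}{2m}}.$$

Divide by $\kappa\rho$ and use $m/\kappa\le1+1/(\sqrt{8m}-1)\le\theta$. ∎

**Proof of Theorem 1.** Splitting a sum of $2m$ terms into halves shows that $0\le\mathfrak R_{2m}\le\mathfrak R_m$. Since $2\theta\le4$, the complexity term of (2) is at most that of (1). Put

$$a=\frac2\rho\sqrt{\frac{\log l}m},\qquad b=\sqrt{\frac{\log(1/\delta)}{2m}}.$$

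We may assume $a<1$ and $C<1$, since otherwise (1) is trivial. It remains to check that $\theta a+b\le a+C$. This is clear for $l=1$. For $l\ge2$, we have $\rho^2m/\log l=4/a^2>4$, so

$$C^2-b^2\ge\Big(2a^2+\frac1{2m}\Big)\log2\ge\frac{2a\log2}{\sqrt m}.$$

In particular $b<C<1$. Dividing by $C+b<2$ gives $C-b\ge a\log2/\sqrt m\ge(\theta-1)a$, as required. ∎

## Appendix C. Necessity of the normalization

**Proof of Proposition 1.** Let $K=1000$, let $r$ be a large integer, and put $M=Kr$ and $m=M/2$. Take $x$ uniform on $\{1,\dots,M\}$, $y=+1$, $\Psi(x)=2^x$, and all widths equal to one. Split $\{1,\dots,M\}$ into $K$ blocks of size $r$.

For $A\subseteq\{1,\dots,M\}$, define $\varphi_A(2^i)=1_A(i)$ for $i=0,\dots,M$. Extend $\varphi_A$ affinely between consecutive powers of two, and continuously by constants outside $[1,2^M]$. This function is 1-Lipschitz.

Let $\Lambda_{1,0}=1$. For each block and each subset $A$ of that block, append two layers $k$ and $k+1$ with

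$$\Lambda_{k,1}=1,\qquad\varphi_k=\varphi_A,\qquad\Lambda_{k+1,k}=2K.$$

All other radii are zero, and all other activations are the identity. Then $l=1+2K2^r$, and the second layer appended for $A$ has the symmetric family

$$\mathcal G_A=\{x\mapsto v\,\varphi_A(u2^x):\ |u|\le1,\ |v|\le2K\},$$

which contains $2K\,1_A$.

The vector $(\varphi_A(u2^x))_x$ vanishes for $u\le2^{-M}$ and is affine in $u$ on each interval $[2^{-s-1},2^{-s}]$. Hence $\mathcal G_A$ lies in the convex hull of the $2M$ functions $x\mapsto\pm2K\varphi_A(2^{x-s})$, $0\le s<M$. By Massart's finite class lemma, the convex hull of $n$ functions bounded by $B$ has $\mathfrak R_m\le B\sqrt{2\log n/m}$. Therefore

$$\mathfrak R_m(\mathcal G_A)\le2K\sqrt{2\log(2M)/m},$$

which tends to zero as $r\to\infty$, uniformly in $A$.

Given any sample, let $A_i$ be the set of sampled points in block $i$, and take

$$f=\sum_{i=1}^K\frac1K\,\big(2K\,1_{A_i}\big)\in\mathcal F.$$

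This function equals $2$ on the sample and $0$ elsewhere. Thus $\widehat R_{S,1}(f)=0$ and $R(f)\ge1/2$.

On the other hand, $\log l/m\to\varepsilon=(\log2)/500$ as $r\to\infty$, and $26<4\log(1/\varepsilon)<27$. The right-hand side of (1) therefore tends, uniformly in the sample, to $2\sqrt\varepsilon+\sqrt{27\varepsilon}<0.27$. So (1) fails for every sample once $r$ is large. ∎
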